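# The Limits of Thinking Beyond Visibility: A Threshold Between Two and Three Agents in Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Locally Interdependent Multi-Agent MDP, agents interact only at short range and pool everything they know whenever they are in view. DeWeese and Qu [2025] gave these agents memory and let them plan against imagined states of the agents they cannot see. Their guarantees are relative to the fully observable optimum, which is generally out of reach when the visibility is small and fixed. We ask whether such reasoning can match the best policy that the given visibility permits.

For two agents it can: each agent only needs to plan against polynomially many imagined paths of the other. Computing the best achievable value to inverse-polynomial accuracy is PSPACE-complete in this case, although exponential accuracy is NEXP-complete. For three or more agents, inverse-polynomial accuracy is already NEXP-complete, at every fixed visibility and with independent transitions. Hence, unless EXP = NEXP, no method of remembering and predicting unseen agents that runs in exponential time is always near-optimal. With transition dependence, every nontrivial approximation is equally hard.

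## 1 Introduction

Teams of robots, vehicles and drones lose and regain contact as they move. An agent that has lost sight of a teammate can use what it remembers to predict what the teammate will do. It can also learn from absence, since finding a place empty rules out some of the teammate's possible paths.

The usual model for such teams is the Dec-POMDP, for which finite-horizon planning is NEXP-complete [Bernstein et al., 2002]. DeWeese and Qu [2024] introduced the Locally Interdependent Multi-Agent MDP as a more structured alternative. They gave memoryless policies whose loss against the fully observable optimum decays exponentially in the visibility. To improve behavior at small visibility, DeWeese and Qu [2025] allowed agents to remember and pass on their observations. In their Extended Cutoff Policy Class, an *extraction method* turns a group's history into a believed state of unseen agents, and the group plans as though that belief were true.

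At a small and fixed visibility, the loss against full observability has two sources. Part of it is forced by the lack of information, and part comes from using the available information poorly. Better memory and better beliefs can only remove the second part. The existing bounds do not separate the two, which leads to the following question:

*Can thinking beyond visibility attain the best performance that a fixed visibility allows?*

We show that the answer changes between two and three agents.

### 1.1 Contributions

We determine the complexity of planning with memory in this model for every fixed number of agents $n\ge2$.

*(1) How much must two agents imagine?* We construct the Ensemble Policy, in which each agent plans against a list of imagined paths of its teammate and discards those it would have seen. Lists of polynomial length bring it within $\varepsilon$ of the best policy with unrestricted memory. It can be computed in polynomial space, and we prove a matching hardness result.

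*(2) Can any such method work for three agents?* Not in exponential time, unless EXP = NEXP. This is our main result. Three agents that move independently and share their entire histories at every encounter are as hard to plan for as a general finite-horizon Dec-POMDP, even approximately.

### 1.2 Related Work

We use the models and information structure of DeWeese and Qu [2024, 2025]. Later work applies the framework to lifelong path finding, again with guarantees against the centralized optimum [DeWeese et al., 2026]. To our knowledge, the complexity of optimizing within the group decentralized class has not been determined.

General Dec-POMDPs are NEXP-hard even to approximate [Rabinovich et al., 2003]. Several subclasses are also NEXP-complete [Allen and Zilberstein, 2009], as is a recent model of intermittent communication that contains all Dec-POMDPs [Al-Husseini et al., 2026]. In contrast, Dec-MDPs with independent transitions and observations are NP-complete [Goldman and Zilberstein, 2004]. These results do not settle our case. Here agents cannot interact without revealing their histories to each other, and yet their observations are dependent. Sharing all history on contact is called causal memory in distributed synthesis, where the asynchronous problem is undecidable [Gimbert, 2022].

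Our proofs borrow several ideas. The Ensemble Policy applies, between consecutive meetings, the sampling and best-response argument for free games of Aaronson et al. [2014]. Checking one hidden clause goes back to Papadimitriou and Tsitsiklis [1987], and our tiling reduction adapts that of Bernstein et al. [2002].

The three-agent proof starts from the arithmetization of Babai et al. [1991]. It then folds a table and turns a query to the old table into a constraint on the new one, as in the WHIR protocol [Arnon et al., 2024]. Our Folding Lemma is an elementary large-field relative of results of Ben-Sasson et al. [2018]. What we add is that one uniformly random query per table suffices here, and that three agents meeting in pairs can enforce the resulting protocol.

## 2 Background

### 2.1 Locally Interdependent Multi-Agent MDP

**State and Action:** Each agent $i\in\{1,\dots,n\}$ has finite sets of states $\mathcal S_i$ and actions $\mathcal A_i$, with products $\mathcal S$ and $\mathcal A$. A state consists of a position in a common metric space and an internal state. There is a dependence radius $\mathcal R\ge0$ and a visibility $\mathcal V>\mathcal R$. Joining agents within distance $\mathcal R$ gives a graph whose components form the partition $D(s)$. Using $\mathcal V$ instead gives the communication partition $Z(s)$.

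**Transition and Reward:** Agents move a distance of at most 1 per step. In the *standard* model,
$$P(s'|s,a)=\prod_iP_i(s_i'|s_i,a_i),\qquad r(s,a)=\sum_{i,j}\bar r_{i,j}(s_i,a_i,s_j,a_j),$$
where $\bar r_{i,j}$ vanishes at distances above $\mathcal R$. In the *generalized* model, $P_i$ may depend on the states and actions of the whole block of $D(s)$ containing $i$, and every pair within a block may earn a reward. The discount factor is $\gamma\in(0,1)$. We write
$$\tilde r=\sum_{i,j}\max|\bar r_{i,j}|,\qquad \bar V=\frac{\tilde r}{1-\gamma},$$
so all values lie in $[-\bar V,\bar V]$.

**Policies with Memory:** At time $t$, a group $z\in Z(s(t))$ knows the time, its current state, and everything its members knew at time $t-1$. This is the information $I(\tau^t,z)$ of DeWeese and Qu [2025]. Throughout, a *policy* is a non-Markovian group decentralized policy: each group draws its action from a distribution determined by its information.

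**Objective:** For a given initial state $s$, we study
$$V^{dec}(s)=\sup_\pi V^\pi(s),\qquad V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tr(s(t),a(t)).$$
Discarding rewards from time $T$ onward changes any value by at most $\gamma^T\bar V$. Over a finite horizon, deterministic policies suffice, because an action can be drawn in advance for every possible information set.

### 2.2 The Planning Problem

**Definition 1.** (Planning Problem) Fix $n$. The input is an $n$-agent instance given by rational tables, an initial state $s$, and rationals $v$ and $\varepsilon>0$. The effective horizon $\lceil1/(1-\gamma)\rceil$ is given in unary. The task is to decide whether $V^{dec}(s)\ge v$ or $V^{dec}(s)\le v-\varepsilon$, under the promise that one of these holds. At *polynomial accuracy*, $\lceil\tilde r/\varepsilon\rceil$ is also given in unary. At *exponential accuracy*, $\varepsilon$ is given only in binary.

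For comparison, let $c=\lfloor(\mathcal V-\mathcal R)/2\rfloor$. In the standard model, the First Step Finite Horizon Optimal Policy loses at most $2\gamma^{c+1}\bar V$ against full observability [DeWeese and Qu, 2024]. Our question matters when this bound exceeds $\varepsilon$, as happens at a fixed visibility with a long horizon.

## 3 Main Results

### 3.1 Ensemble Policy

Let $n=2$, and fix a horizon $T$ and an ensemble size $k$. A *checkpoint* is time 0 or any time $t<T$ at which the agents are in view.

**Solo Policies:** Suppose the joint action $a$ is taken in state $s$ at a checkpoint $t$. A *path* of agent $i$ is a sequence $\tau_i=(s_i(u),a_i(u))_{t<u<T}$. A *solo policy* $\sigma_i$ chooses $a_i(u)$ from $s_i(t+1),\dots,s_i(u)$. It generates a random path whose first state is drawn from agent $i$'s marginal of $P(\cdot|s,a)$. Later states follow the transition function of agent $i$ when alone.

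Given two paths, let $t'$ be the first time they are within distance $\mathcal V$. For a table $U$ of continuation values, define
$$K^U(\tau_1,\tau_2)=\sum_{t<u<t'}\gamma^ur(s(u),a(u))+U(t',s(t')).$$
If the paths never come into view, we set $t'=T$ and the last term is 0. With the two paths drawn independently, let
$$J^U_{t,s}(a,\sigma_1,\sigma_2)=\gamma^tr(s,a)+\mathbb E\,K^U(\tau_1,\tau_2).$$

**Ensembles:** For a list $Y=(Y_1,\dots,Y_k)$ of paths of agent 2, let $\sigma_1[Y]$ maximize $\frac1k\sum_j\mathbb E\,K^U(\tau_1,Y_j)$. This is an ordinary finite-horizon MDP. Its state consists of the time, the state of agent 1, and the set of listed paths that have not yet come into view. We solve it by backward induction, breaking ties in a fixed order. Define $\sigma_2[X]$ symmetrically for a list $X$ of $k$ paths of agent 1.

**Definition 2.** (Ensemble Policy) For $t=T-1,\dots,0$, set
$$U(t,s)=\max_{a,X,Y}J^U_{t,s}\big(a,\sigma_1[Y],\sigma_2[X]\big).$$
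At each checkpoint, the Ensemble Policy $\pi^{T,k}$ selects a fixed maximizer and plays $a$. It then follows $\sigma_1[Y]$ and $\sigma_2[X]$ until the next checkpoint. From time $T$ onward it acts arbitrarily.

Between meetings, each agent needs to remember only the time, the last checkpoint and its state, and $k$ bits recording which imagined paths survive.

### 3.2 Results

**Theorem 1.** *In both the standard and the generalized model, the planning problem has the following complexity.*

| | Polynomial accuracy | Exponential accuracy |
|---|---|---|
| $n=2$ | PSPACE-complete | NEXP-complete |
| each fixed $n\ge3$ | NEXP-complete | NEXP-complete |

*The hardness results hold in the standard model for every fixed $\mathcal V>\mathcal R\ge0$, on a planar graph that depends only on $n$ and $\mathcal V$.*

The first row is proved in Appendix C.1 and the second in Appendix C.2.

#### 3.2.1 Two Agents

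**Theorem 2.** *In every (generalized) two-agent instance and at every initial state $s$,*
$$V^{dec}(s)-V^{\pi^{T,k}}(s)\le\left(2\gamma^T+4T\sqrt{\frac{2\big(1+T\ln(|\mathcal S||\mathcal A|)\big)}{k}}\right)\bar V.$$
*The table $U$ and the actions of $\pi^{T,k}$ can be computed in space polynomial in the instance size, $T$ and $k$.*

The bound does not depend on the visibility. For a loss of at most $\delta\bar V$, it suffices to take
$$T=\left\lceil\frac{\ln(4/\delta)}{1-\gamma}\right\rceil,\qquad k=O\big(T^3\delta^{-2}\ln(2|\mathcal S||\mathcal A|)\big).$$
The computation may take exponential time. By Theorem 1, this accuracy cannot be guaranteed for the value in polynomial time unless P = PSPACE.

#### 3.2.2 Three or More Agents

With two agents, every meeting makes the past irrelevant. With three, someone can always be absent. An agent that leaves is committed to an exponentially large table, which lists its response to each outcome of its own future coin flips. Only one random entry of this table is ever revealed.

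Our reduction has two agents take turns leaving, so that each table is fixed before the previous one is read. We show that this overlap suffices to verify an exponentially long proof.

Transition dependence lets us enlarge the resulting gap to almost the whole range of values.

**Theorem 3.** *Fix $\mathcal V>\mathcal R\ge0$ and a rational $\beta\in(0,1)$. In the generalized model, distinguishing*
$$V^{dec}(s)\ge(1-\beta)\bar V\qquad\text{from}\qquad V^{dec}(s)\le-(1-\beta)\bar V$$
*is NEXP-hard for $n\ge3$ and PSPACE-hard for $n=2$, with the effective horizon given in unary.*

These results constrain policies as well as value computations.

**Corollary 4.** *Suppose an algorithm takes a standard three-agent instance, $s$, $\varepsilon$ and a group's information, and returns that group's action distribution in exponential time. If the resulting policy always has value at least $V^{dec}(s)-\varepsilon$, then EXP = NEXP. This holds even at polynomial accuracy.*

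The corollary covers Extended Cutoff policies with any thinking radius, an at most exponential planning horizon, and any extraction method whose distribution is computable in exponential time. It also covers ensembles and nested beliefs computed within that time.

## 4 Conclusion

We compared thinking beyond visibility with the best policy available at the same visibility. Two agents can close the gap by planning against a polynomial ensemble of imagined paths. For three agents, approximating the best achievable value is NEXP-complete.

Our hard instances use stochastic transitions, growing internal state spaces, and horizons much longer than the visibility. It remains open whether the threshold persists in plain grid navigation with collision penalties.

## A Scripted Environments

**Map:** Take one *home* per agent and two *plazas*, labeled 0 and 1. Join each home to each plaza by a separate path of $\Lambda=\lfloor\mathcal V\rfloor+1$ unit edges, and use the graph distance. This graph is planar.

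**Days:** Time is divided into days of $2\Lambda+1$ steps, each starting with all agents at home. The first step fixes each agent's destination, which is a plaza or its own home. An agent bound for a plaza walks there, arrives at *noon*, and walks back. Agents bound for the same plaza are at distance 0 at noon. Any other two agents stay at distance at least $\Lambda>\mathcal V$ all day.

**Definition 3.** (Script) A script is a list of days of the following kinds.

- *Show.* A named agent, the performer, shows a bit by visiting the plaza with that label. The script specifies whether the bit is chosen by the performer or is a fair coin flipped by its transition function.
- *Meet.* Two named agents visit plaza 0.
- *Draw.* A named agent, the inspector, stays home. Its transition function draws at most one clause from a family attached to that day. Each clause has probability $1/(2N)$, where $N$ is the total number of clauses in all families.

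A clause is a disjunction of statements "the bit shown on day $d$ is $b$", for distinct show days $d$ after the draw. We require *isolation*: after a draw, the script does not name the inspector again until every day mentioned in its family has passed.

An inspector holding a clause visits plaza $b$ on day $d$ for each statement in the clause. Agents with no assigned destination stay home.

**Rewards:** Let $T$ be the length of the script in steps. Set $\gamma=1-1/(2T)$, so that $\gamma^T\ge1/2$. Each drawn clause gives the inspector one use of an action *tag*. A tag at time $t$ earns $\gamma^{T-t}$ if $t$ is noon on a day mentioned in the clause and the performer is at the same plaza. There are no other rewards.

An agent's internal state holds a clock that stops at $T$, today's destination, its current clause, and whether its tag is spent. Transitions are independent, and rewards occur only at distance 0. A script therefore defines a standard instance of polynomial size, with $\tilde r\le n^2$.

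A run is *quiet* if no clause is drawn. In a quiet run, agents communicate only at scheduled meetings.

**Lemma 5.** (Inspection Lemma)

*(i) If the performers can choose their bits so that all clauses hold in every run, then $V^{dec}=\gamma^T/2$.*

*(ii) Suppose that under every deterministic policy, a quiet run violates some clause with probability at least $1/2$. Then under every such policy, with probability at least $1/(8N)$, some inspection ends without an encounter. Consequently $V^{dec}\le\gamma^T/2-1/(16N)$.*

*Proof.* The expected number of drawn clauses is $1/2$, and each yields discounted reward $0$ or $\gamma^T$. For (i), the inspector tags at the first noon on which it finds the performer.

For (ii), fix a deterministic policy and sample all shown coins $\omega$ in advance. They are independent of the draws. Suppose the quiet run with coins $\omega$ violates a clause $C$. Given $\omega$, the probability that $C$ is drawn and all other draws are empty is at least $\frac1{2N}\cdot\frac12$.

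On this event, we claim that through the last day of $C$, every agent other than the inspector has the same states and information as in the quiet run. We use induction on the days after the draw. By isolation, the inspector neither performs nor attends a scheduled meeting. On a day mentioned in $C$, the performer has its quiet-run information, so it shows its quiet-run bit. That bit makes the statement false, so the inspector is alone at the other plaza. This proves the claim and shows that the inspection has no encounter.

Averaging over $\omega$ gives probability at least $1/(8N)$. The value bound follows from $\gamma^T\ge1/2$. ∎

**Protocols as Clauses:** Consider a public-coin protocol with fixed message lengths and a polynomial-time verifier. Write the verifier's decision as a circuit on the transcript, and have the prover finish by sending the value of every gate. There is then a polynomial-size 3-CNF formula $\Phi$ that holds exactly when the gate values are correct and the verifier accepts. We call $\Phi$ the *acceptance formula*.

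## B The Table Protocol

We use the following NEXP-complete problem, oracle-3-satisfiability [Babai et al., 1991]. Given a Boolean formula $\varphi$, decide whether there is a function $A:\{0,1\}^m\to\{0,1\}$ such that
$$\varphi\big(z,b_1,b_2,b_3,A(b_1),A(b_2),A(b_3)\big)$$
holds for all Boolean strings $z$ of a specified length and all $b_1,b_2,b_3\in\{0,1\}^m$. Here $1\le m\le|\varphi|$.

Let $\mathbb F$ be a field of characteristic 2, whose polynomial size is fixed in Lemma 8. We identify its elements with bit strings of length $\log_2|\mathbb F|$.

A *claim* on $\ell$ variables is a pair $(\alpha,v)\in\mathbb F^\ell\times\mathbb F$. We write $f\models\mathcal C$ if $f(\alpha)=v$ for every claim in the list $\mathcal C$. An *$\ell$-table* $H$ assigns to each $x\in\mathbb F^{\ell-1}$ an arbitrary affine polynomial $H(x)$ in one variable.

The prover first fixes an $m$-table $H_m$. The parties then run the protocol of Lemma 6, which produces four claims on $m$ variables. They continue with one round for each $\ell=m,\dots,1$.

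- **(a)** For every current claim $((\alpha_1,\alpha'),v)$, the prover sends an affine polynomial $h$. The verifier checks that $h(\alpha_1)=v$.
- **(b)** The verifier draws one uniform $\lambda\in\mathbb F$ and replaces each claim by the corresponding $(\alpha',h(\lambda))$.
- **(c)** If $\ell>1$, the prover fixes an $(\ell-1)$-table $H_{\ell-1}$.
- **(d)** The verifier draws a uniform $x\in\mathbb F^{\ell-1}$ and reads $H_\ell(x)$. It adds the claim $(x,H_\ell(x)(\lambda))$.

The final claims are on zero variables. The verifier accepts if every check has passed and all final claims have the same value.

All coins are public. Each table contributes only one entry to the transcript, so the transcript has polynomial length.

## C Proofs

Membership in NEXP holds in every case of Theorem 1. Choose a polynomial $T$ with $\gamma^T\bar V\le\varepsilon/4$. Guess a deterministic policy on the exponentially many information sets before time $T$. Compute its truncated value by enumerating trajectories, and accept if this value is at least $v-\varepsilon/2$.

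### C.1 Two Agents

*Proof.* **For Theorem 2.**

**Step 1: Decomposition at checkpoints.** Between checkpoints, the agents are more than $\mathcal V>\mathcal R$ apart. They move independently, and each observes only its own states and the other's absence. We can therefore generate the trajectory by drawing two independent paths and cutting them at $t'$.

By backward induction, $U(t,s)$ is the expected reward of the Ensemble Policy during steps $t,\dots,T-1$, discounted to time 0. In particular, $|K^U|\le\bar V$.

Let $U^*(t,s)$ be the largest such reward over all policies started from $s$ at time $t$. A deterministic policy determines a first joint action and two solo policies, which describe its behavior until the next checkpoint. Conditional on the entire history up to that checkpoint $t'$, its continuation is a policy started from $s(t')$. Therefore
$$U^*(t,s)\le\max_{a,\sigma_1,\sigma_2}J^{U^*}_{t,s}(a,\sigma_1,\sigma_2).\tag{1}$$

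**Step 2: Sampling the ensembles.** Put
$$\Delta=\bar V\sqrt{2\big(1+T\ln(|\mathcal S||\mathcal A|)\big)/k}.$$
Fix $(t,s)$, and let $(a,\sigma_1^*,\sigma_2^*)$ maximize $J=J^U_{t,s}$ over all actions and solo policies. Draw $Y_1,\dots,Y_k$ independently from $\sigma_2^*$. For each fixed path $\tau_1$, Hoeffding's inequality gives
$$\Pr\left[\Big|\frac1k\sum_jK^U(\tau_1,Y_j)-\mathbb E_{\tau_2\sim\sigma_2^*}K^U(\tau_1,\tau_2)\Big|>\Delta\right]\le\frac2e(|\mathcal S||\mathcal A|)^{-T}.$$
By a union bound, some list $Y$ has error at most $\Delta$ on every path $\tau_1$, and hence on every solo policy of agent 1. Since $\sigma_1[Y]$ is optimal against this list,
$$J(a,\sigma_1[Y],\sigma_2^*)\ge J(a,\sigma_1^*,\sigma_2^*)-2\Delta.$$
Now sample $X$ from $\sigma_1[Y]$. The same argument gives a list $X$ with
$$J(a,\sigma_1[Y],\sigma_2[X])\ge J(a,\sigma_1[Y],\sigma_2^*)-2\Delta.$$
Thus $U(t,s)\ge\max J^U_{t,s}-4\Delta$. Together with (1), backward induction yields
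$$0\le U^*(t,s)-U(t,s)\le4(T-t)\Delta.\tag{2}$$
Truncating both $V^{dec}$ and $V^{\pi^{T,k}}$ costs another $2\gamma^T\bar V$, which proves the bound.

**Step 3: Space.** The table $U$ has $T|\mathcal S|$ entries. Each is the value of a deterministic policy over at most $T$ steps, so it has polynomial bit length.

Given the later entries of $U$, an action of $\sigma_1[Y]$ or $\sigma_2[X]$ can be found by depth-first recursion of depth $T$. We evaluate $J$ by enumerating pairs of paths, and maximize it by enumerating $(a,X,Y)$. Each of these operations uses polynomial space. ∎

*Proof.* **For Theorem 1 (two agents, polynomial accuracy).** By (2), polynomial choices of $T$ and $k$ give $|U(0,s)-V^{dec}(s)|\le\varepsilon/4$. So the problem is in PSPACE.

Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [Shamir, 1992]. Consider the script in which agent 2 draws from the acceptance formula, and agent 1 then shows the transcript in order. The verifier's bits are coins, and the prover's bits are choices.

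On a yes-instance, the honest prover satisfies every clause. On a no-instance, the quiet run of any deterministic policy defines a prover, so it violates a clause with probability at least $1/2$. Lemma 5 gives a gap of $1/(16N)$. ∎

*Proof.* **For Theorem 1 (two agents, exponential accuracy).** We reduce from the NEXP-complete tiling problem (see Bernstein et al. [2002]). Its input is a set of tiles, horizontal and vertical compatibility relations, an origin tile, and $b$ in unary. It asks whether the $2^b\times2^b$ grid has a compatible tiling with the given tile at the origin.

**Step 1: Naming the squares.** Name each square by the $2b$ bits of the reflected Gray codes of its two coordinates. Adjacent squares then differ in one bit, so their names have opposite parities.

Number the bits of a Gray word from 0, starting with the least significant. Two words that differ only in bit $e$ are consecutive exactly when $e=0$, or bit $e-1$ is 1 and all lower bits are 0. The earlier word has even parity if $e=0$ and odd parity otherwise. Hence, given the position where two names differ, one pass over the other bits with constant memory determines whether the squares are adjacent. If they are, it also determines the direction from the even name to the odd name.

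**Step 2: The instance.** Use the map, days and discounting of Appendix A. Agent 2 first draws a uniform $e\in\{1,\dots,2b\}$ at home. On each of the following days $u=1,\dots,2b$, agent 1 shows a fair coin $x_u$. Agent 2 stays home if $u=e$. Otherwise it flips its own coin $y_u$ and visits plaza $1-y_u$. The agents avoid meeting exactly when $x$ is one of the two completions of $y$.

Next, at home, agent 1 chooses a tile, which is forced to be the origin tile if $x=0$. Agent 2 chooses one tile for the even completion of $y$ and one for the odd completion. Finally, both visit plaza 0.

Agent 2 has one tag, with discounted value $\gamma^T$. It pays if used at a plaza with agent 1 during the $2b$ coin days. It also pays at the final meeting if both of the following hold:

- Agent 1's tile equals agent 2's tile for the parity of $x$.
- Agent 2's two tiles are compatible whenever its two squares are adjacent.

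Apart from its clock, destination and tile, agent 1 stores only the parity of $x$ and whether $x=0$. By Step 1, agent 2 also needs only polynomially many states.

**Step 3: The gap.** If a tiling exists, the agents follow it and agent 2 tags at the first meeting. This earns $\gamma^T$.

Otherwise, fix a deterministic policy. Let $A(x)$ be agent 1's tile after coins $x$ and no meeting. Then $A$ is correct at the origin, so it is incompatible on some adjacent pair of squares. Let $(e,y)$ describe that pair.

In the absence of a meeting, agent 2 chooses the same tiles whichever of the two squares is $x$. It therefore earns nothing for at least one of them. That outcome $(e,y,x)$ has probability $2^{-4b}/b$, so $V^{dec}\le\gamma^T(1-2^{-4b}/b)$. ∎

### C.2 Three or More Agents

#### C.2.1 Main Proof

*Proof.* **For Theorem 1 ($n\ge3$).** Additional agents can stay home, so take $n=3$. It suffices to prove hardness at polynomial accuracy. By Lemma 8 below, the Table Protocol has perfect completeness and soundness error at most $1/4$. We turn it into a script.

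**Step 1: The script.** Number the rounds $j=1,\dots,m$ in the order they are played. Let $E_j$ be the bits exchanged in parts (a) and (b) of round $j$, with the initial protocol of Lemma 6 included at the start of $E_1$. Let $O_j$ be the bits of part (d), namely the point $x$ followed by the table entry. Let $O_0$ be empty and let $E_{m+1}$ be the gate values. The transcript is then
$$O_0E_1\,O_1E_2\cdots O_mE_{m+1},$$
and the table read in $O_j$ must be fixed just before $O_{j-1}$.

Agent 1 is the *host*. *Scout $j$* means agent 2 when $j$ is odd and agent 3 when $j$ is even. For $j=1,\dots,m+1$, phase $j$ has five stages.

1. The host meets scout $j$.
2. Scout $j$ draws from a family $\Phi_j$.
3. The host shows a string $y_j$ of its choice, as long as the part of the transcript before $O_{j-1}$.
4. If $j>1$, scout $j-1$ shows $O_{j-1}$ and then meets the host.
5. The host shows $E_j$.

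In stages 4 and 5, the verifier's bits are coins and all other bits are choices. For $j\le m$, the family $\Phi_j$ uses two clauses per bit to state that
$$y_{j+1}=y_j\,O_{j-1}E_j.\tag{3}$$
The family $\Phi_{m+1}$ is the acceptance formula applied to $y_{m+1}O_mE_{m+1}$.

For $j\le m$, the last bit mentioned in $\Phi_j$ is shown in stage 3 of phase $j+1$. After its draw, scout $j$ is next named in stage 4 of that phase. Scout $m+1$ is never named after its draw. So isolation holds.

**Step 2: Completeness.** On a yes-instance, the agents follow the honest prover and ignore anything learned at unscheduled encounters. By induction, the host begins phase $j$ knowing the transcript before $O_{j-1}$. Scout $j$ learns this prefix in stage 1, and the prefix determines its table.

The host shows the prefix as $y_j$. It learns $O_{j-1}$ in stage 4, so it can produce the honest messages in $E_j$. Every clause therefore holds in every run.

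**Step 3: Soundness.** On a no-instance, fix a deterministic policy and consider its quiet run. Every bit the host chooses is a function of the coins shown earlier.

Scout $j$ sees nobody between stage 1 of phase $j$ and the end of $O_j$. The entry it shows in $O_j$ is thus a function of its own coins $x$ and of the coins shown before phase $j$. Once the latter are fixed, this function of $x$ is a table. That table is determined before $O_{j-1}$, as the protocol requires.

The shown blocks $O_0E_1\cdots O_mE_{m+1}$ therefore form a run of the Table Protocol with a legal prover. If all clauses hold, then (3) implies that $y_{m+1}O_mE_{m+1}$ is this transcript, and $\Phi_{m+1}$ implies that the verifier accepts it. This has probability at most $1/4$.

By Lemma 5, the values of yes-instances and no-instances are separated by $1/(16N)$. Both $N$ and $T$ are polynomial in $|\varphi|$. ∎

*Proof.* **For Theorem 3.** Start from the three-agent script above, or from the two-agent script for PSPACE. Remove the tags and their rewards. In the generalized model, an inspector's transition at noon can record whether the performer is present. Have it raise a permanent flag when an inspection ends without an encounter.

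Repeat the script $\lceil8N\ln(8/\beta)\rceil$ times, keeping the draw probability $1/(2N)$ in each repetition. Then send all agents to plaza 0, where agent 1 records whether any flag is raised. Let $T'$ be the time at which this day ends. From then on, agent 1 earns $-1$ per step if a flag was raised and $+1$ otherwise. Thus $\tilde r=1$. Set $\gamma=1-\beta/(2T')$, so that $\gamma^{T'}\ge1-\beta/2$.

On a yes-instance, honest play raises no flag and earns at least $(1-\beta/2)\bar V$.

On a no-instance, fix a deterministic policy and condition on all earlier repetitions. What remains is a deterministic policy for the current repetition. By Lemma 5, it raises a flag with probability at least $1/(8N)$. The probability of finishing without a flag is therefore at most $\beta/8$. Hence the value is at most
$$-(1-\beta/2)(1-\beta/4)\bar V\le-(1-\beta)\bar V.\qquad∎$$

*Proof.* **For Corollary 4.** Run the algorithm with accuracy $\varepsilon/8$, and choose a polynomial $T$ with $\gamma^T\bar V\le\varepsilon/8$. Evaluate its policy by enumerating all trajectories of length $T$. This takes exponential time and approximates $V^{dec}(s)$ within $\varepsilon/4$. By Theorem 1, it decides an NEXP-hard problem. ∎

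#### C.2.2 Lemmas

We use two standard facts. First, a nonzero polynomial of total degree $d$ vanishes on at most a $d/|\mathbb F|$ fraction of points (the Schwartz–Zippel lemma).

Second, the sum-check protocol [Lund et al., 1992] verifies the sum over $\{0,1\}^\nu$ of a fixed polynomial of degree at most $d$ in each variable. It uses public coins and one final evaluation of the polynomial. An honest prover always passes with the true sum, and a false sum passes with probability at most $\nu d/|\mathbb F|$.

The first lemma is the arithmetization of Babai et al. [1991] in the form we need.

**Lemma 6.** *There are a number $d_0=\mathrm{poly}(|\varphi|)$, independent of $\mathbb F$, and a polynomial-time public-coin protocol that either rejects or outputs a list $\mathcal C$ of four claims on $m$ variables, with the following properties.*

*(i) On a yes-instance, there are a multilinear $f$ and a prover for which the protocol always outputs a list with $f\models\mathcal C$.*

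*(ii) On a no-instance, for every fixed multilinear $f$ and every prover, it outputs a list with $f\models\mathcal C$ with probability at most $d_0/|\mathbb F|$.*

*Proof.* Arithmetize $\neg\varphi$ as a polynomial $\psi$ of degree at most $|\varphi|$. A multilinear $f$ restricts to a solution $A$ exactly when both
$$f(b)(1-f(b))\qquad\text{and}\qquad\psi\big(z,b_1,b_2,b_3,f(b_1),f(b_2),f(b_3)\big)$$
vanish on all Boolean inputs.

For each of these polynomials $Q$, say in $\nu$ variables, the verifier draws $u\in\mathbb F^\nu$ and runs sum-check on
$$\sum_{x\in\{0,1\}^\nu}Q(x)\prod_i\big(u_ix_i+(1-u_i)(1-x_i)\big)=0.$$
The two final evaluations need four values of $f$. The prover supplies them, and they form $\mathcal C$.

For (i), take the multilinear extension of a solution. For (ii), one of the two polynomials $Q$ is nonzero somewhere on its cube. The displayed sum is then a nonzero multilinear polynomial in $u$, so it vanishes with probability at most $\nu/|\mathbb F|$. If it does not vanish, then outputting a list with $f\models\mathcal C$ means that sum-check passed a false sum with the correct final evaluation. Adding the two error bounds gives (ii). ∎

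We next decode an arbitrary table into a weighted list of polynomials. Put $\theta=1/(8m)$, and measure subsets of $\mathbb F^{\ell-1}$ by uniform probability.

Given an $\ell$-table $H$, start with $W=\mathbb F^{\ell-1}$. As long as some multilinear $f$ in $\ell$ variables makes the set
$$W_f=\{x\in W:f(\cdot,x)=H(x)\}$$
have measure at least $\theta^2/2$, add $f$ to the list and remove $W_f$ from $W$. Let $w_H(f)$ be the measure removed.

The list has at most $2/\theta^2$ members, and their weights sum to at most 1. Below, $W$ denotes the final remainder. We write $w_H(\mathcal C)$ for the total weight of the listed polynomials that satisfy $\mathcal C$.

**Lemma 7.** (Folding Lemma) *Let $H$ be an $\ell$-table with $1\le\ell\le m$. For all but at most $2/\theta$ values of $\lambda$, every multilinear $g$ in $\ell-1$ variables satisfies*
$$\Pr_x\big[g(x)=H(x)(\lambda)\big]\le\sum_{f:\,f(\lambda,\cdot)=g}w_H(f)+\theta+\frac{2m}{\theta^2|\mathbb F|}.$$

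*Proof.* Call $\lambda$ *bad* if there is a multilinear $g_\lambda$ with $g_\lambda(x)=H(x)(\lambda)$ on a set $G_\lambda\subseteq W$ of measure greater than $\theta$.

For distinct bad values $\lambda$ and $\mu$, interpolation in the first variable gives a multilinear $f$ with $f(\lambda,\cdot)=g_\lambda$ and $f(\mu,\cdot)=g_\mu$. For $x\in G_\lambda\cap G_\mu$, the affine polynomials $f(\cdot,x)$ and $H(x)$ agree at two points, so they are equal. Since the decoding has stopped, $G_\lambda\cap G_\mu$ has measure less than $\theta^2/2$.

If there were $M=2/\theta$ bad values, the union of their sets would have measure greater than
$$M\theta-\binom M2\frac{\theta^2}2>1.$$
So there are fewer than $2/\theta$ bad values.

Now suppose $\lambda$ is not bad. Points in $W$ contribute at most $\theta$ to the agreement probability. A set $W_f$ with $f(\lambda,\cdot)=g$ contributes at most $w_H(f)$. On any other $W_f$, agreement means that the distinct multilinear polynomials $f(\lambda,\cdot)$ and $g$ take the same value, which has probability at most $m/|\mathbb F|$. Summing over the list proves the bound. ∎

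**Lemma 8.** *Let $|\mathbb F|$ be the least power of 2 that is at least $8(d_0+272m^4)$. On a yes-instance, some prover makes the Table Protocol accept with probability 1. On a no-instance, every prover is accepted with probability at most $1/4$.*

*Proof.* On a yes-instance, let $f_m$ be the polynomial of Lemma 6(i). In the round with $\ell$ variables, the prover uses
$$H_\ell(x)=f_\ell(\cdot,x),\qquad h=f_\ell(\cdot,\alpha'),\qquad f_{\ell-1}=f_\ell(\lambda,\cdot).$$
All checks pass and all claims remain true, so the verifier accepts.

For soundness, we may assume that the prover is deterministic. Put
$$\theta'=\theta+\frac{2/\theta+2(m+1)/\theta^2}{|\mathbb F|}.$$
Suppose the round with $\ell$ variables begins with table $H$ and claims $\mathcal C$. We prove by induction on $\ell$ that, conditional on the history so far,
$$\Pr[\text{accept}]\le w_H(\mathcal C)+\ell\theta'.\tag{4}$$

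We may assume that the checks in (a) pass. Let $\mathcal C_\lambda$ be the claims after (b), and define
$$p(\lambda)=\max_{g\models\mathcal C_\lambda}\Pr_x\big[g(x)=H(x)(\lambda)\big].$$
The maximum is over multilinear $g$, and is 0 if no such $g$ exists.

We first show that, given $\lambda$, the acceptance probability is at most $p(\lambda)+(\ell-1)\theta'$. For $\ell=1$, acceptance requires a constant that satisfies both $\mathcal C_\lambda$ and the new claim, which forces $p(\lambda)=1$.

For $\ell>1$, the next table $H'$ is fixed before $x$ is drawn, so its weights do not depend on $x$. Averaging the induction hypothesis over $x$ bounds the acceptance probability by
$$\sum_{g\models\mathcal C_\lambda}w_{H'}(g)\Pr_x\big[g(x)=H(x)(\lambda)\big]+(\ell-1)\theta'\le p(\lambda)+(\ell-1)\theta'.$$

It remains to bound $p(\lambda)$. If a listed polynomial $f$ of $H$ violates a claim $((\alpha_1,\alpha'),v)$ in $\mathcal C$, then $f(\cdot,\alpha')$ differs from the corresponding $h$. Hence $f(\lambda,\cdot)\models\mathcal C_\lambda$ for at most one $\lambda$.

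Exclude these at most $2/\theta^2$ values, together with the at most $2/\theta$ exceptions of Lemma 7. For every remaining $\lambda$, a listed $f$ with $f(\lambda,\cdot)\models\mathcal C_\lambda$ also satisfies $\mathcal C$. Lemma 7 then gives
$$p(\lambda)\le w_H(\mathcal C)+\theta+\frac{2m}{\theta^2|\mathbb F|}.$$
Since $p\le1$ on the excluded values, $\mathbb E_\lambda\,p(\lambda)\le w_H(\mathcal C)+\theta'$. This proves (4).

Finally, $H_m$ is fixed before the protocol of Lemma 6 begins, so Lemma 6(ii) applies to each polynomial in its list. By (4), the total acceptance probability is at most
$$\sum_fw_{H_m}(f)\,\frac{d_0}{|\mathbb F|}+m\theta'\le\frac18+\frac{d_0+16m^2+128m^3(m+1)}{|\mathbb F|}\le\frac14.\qquad∎$$
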